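# Change Point Localization in Dynamic Multilayer Networks at Minimax Rates Free of the Network Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a sequence of multilayer random dot product graphs with $n$ nodes, $L$ layers, latent dimension $d$ and layer rank $m$. For jumps of size $\kappa$ and spacing $\Delta$, the best available localization guarantee requires $\kappa^2\Delta\gtrsim n\sqrt L+nd+m(d^2+L)$, up to logarithms. We show that the terms involving $n$ can be supplied by the networks on either side of a change, and need not come from the jump. In well-conditioned models the requirement falls to $\kappa^2\Delta\gtrsim\sqrt{m(d^2+L)}$, with localization error $\kappa^{-2}+m(d^2+L)/(\kappa^4\Delta)$. Both rates are minimax optimal, even if the latent positions are known. The procedure runs in polynomial time on a single sequence, needs no knowledge of the ranks, allows frequent changes and returns finite-sample confidence intervals. We also cover ill-conditioned models and show that conditions on the surrounding networks cannot be avoided.

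## 1 Introduction

A multilayer network records several kinds of ties among one set of nodes, such as the routes flown by different airlines. When such a network is observed repeatedly, a basic task is to find the times at which its distribution changes.

For single-layer Bernoulli networks, Wang, Yu and Rinaldo (2021) showed that, in the dense case, the worst-case threshold for $\kappa^2\Delta$ is of order $n$ up to logarithms. For dynamic multilayer random dot product graphs (D-MRDPGs), Wang et al. (2023) treated the online problem and Wang et al. (2026) the offline problem. Theorem 1 of the latter paper localizes the $k$th change among $T$ observations with error $O(\kappa_k^{-2}\log T)$, provided that
$$\kappa^2\Delta\ge C\log^2(T)\,\{n\sqrt L+nd+m(d^2+L)\}.\tag{1}$$
It also uses four independent copies of the data, known ranks, $\Delta=\Theta(T)$ and lower bounds on singular values. We know of no later improvement of (1) in this model.

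In this paper, we exploit the fact that a jump shares its latent positions with all the observed networks. These networks usually reveal the positions far more clearly than the jump does.

Estimating a common subspace before comparing networks is an established idea. Arroyo et al. (2021), Zheng and Tang (2022) and Liu, Xu and Zhang (2026) use it for asymptotic inference on weight matrices. Romero et al. (2025) and Ezoe and Hisano (2026) use it to detect changes. Our aim is to determine, in finite samples, how much it gains for localization and when.

### 1.1 List of contributions

First, we attach an effective dimension $p_k$ to each change. With $x$ of order $\log T$, the change is found once $\kappa_k^2\Delta_k\gtrsim\sqrt{p_kx}+x$, and the error is of order $x\{\kappa_k^{-2}+p_k/(\kappa_k^4\Delta_k)\}$ (Theorem 1). Ignoring logarithms, there are three regimes.

| Strength of the surrounding networks | $p_k$ | Required $\kappa_k^2\Delta_k$ |
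|---|---|---|
| arbitrary | $n^2L$ | $n\sqrt L$ |
| at least $n\sqrt L$ in the node mode | $d^2L$ | $d\sqrt L$ |
| also at least $d\sqrt L$ in the layer mode | $m(d^2+L)$ | $\sqrt{m(d^2+L)}$ |

In a dense well-conditioned model both strengths are at least of order $n^2\Delta$. The guarantee of Wang et al. (2026) follows as a special case (Corollary 3).

Second, the gain does not rely on good conditioning. In any D-MRDPG with $K$ evenly spaced changes, the requirement involving $n$ can be lowered to order $dn\sqrt{L/K}$ for all but a small fraction of the changes (Proposition 2).

Lastly, we prove lower bounds. The third regime is optimal up to constants at confidence level $1-T^{-c}$ (Theorem 4). The layer strength $d\sqrt L$ is necessary. For bounded $d$, the node strength that is necessary and sufficient with unlimited computation is $n+\sqrt{nL}$ (Theorem 5 and Proposition 6).

### 1.2 Notation and organization

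Write $[p]=\{1,\dots,p\}$. For a matrix, $\|\cdot\|$ is the operator norm and $\sigma_j(\cdot)$ is the $j$th singular value. The smallest nonzero singular value is $\sigma_+(\cdot)$, with $\sigma_+(0)=\infty$. Put $\operatorname{sym}(B)=(B+B^\top)/2$. All projectors are orthogonal, and $\Pi^\perp=I-\Pi$. For $\Gamma\succeq0$, the projector onto its eigenspaces with eigenvalues at least $\lambda$ is $F_\lambda(\Gamma)$.

A tensor $\mathbf Z\in\mathbb R^{n\times n\times L}$ has layers $\mathbf Z_{(l)}$, Frobenius norm $\|\mathbf Z\|_{\mathrm F}$, and matricizations $\mathcal M_1(\mathbf Z)\in\mathbb R^{n\times nL}$ and $\mathcal M_3(\mathbf Z)\in\mathbb R^{L\times n^2}$. Time intervals consist of integers. The letters $c,C$ denote positive absolute constants.

Section 2 gives the model, the procedure and its guarantees. Section 3 gives the lower bounds, and Section 4 concludes. Proofs are in the Appendix.

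## 2 Change point localization

### 2.1 Problem formulation

We use the model of Jones and Rubin-Delanchy (2020), in the dynamic form of Wang et al. (2026).

**Definition 1 (D-MRDPGs).** Let $X\in\mathbb R^{n\times d}$ with $d\le n$, and let $W_{(l)}(t)\in\mathbb R^{d\times d}$ be symmetric. Suppose that $\mathbf P(t)_{(l)}=XW_{(l)}(t)X^\top$ has entries in $[0,1]$. The tensors $\{\mathbf A(t)\}_{t\in[T]}$ have symmetric layers, and their entries $\mathbf A(t)_{i,j,l}$, $i\le j$, are mutually independent Bernoulli variables with means $\mathbf P(t)_{i,j,l}$.

**Model 1.** Let $0=\eta_0<\eta_1<\dots<\eta_{K+1}=T$, with $\mathbf P(t)\ne\mathbf P(t+1)$ exactly when $t\in\{\eta_k\}_{k=1}^K$. Write $\mathbf P_k=\mathbf P(\eta_k)$ and
$$\kappa_k=\|\mathbf P_{k+1}-\mathbf P_k\|_{\mathrm F},\qquad \mathbf\Psi_k=\frac{\mathbf P_{k+1}-\mathbf P_k}{\kappa_k},\qquad \Delta_k=(\eta_k-\eta_{k-1})\wedge(\eta_{k+1}-\eta_k).$$
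Put $\kappa=\min_k\kappa_k$ and $\Delta=\min_k\Delta_k$. Let $Q(t)\in\mathbb R^{L\times d^2}$ have the vectorized $W_{(l)}(t)$ as its rows, and let $m=\max_t\operatorname{rank}Q(t)$.

Only one sequence is observed, and $\Delta$ need not be comparable to $T$.

### 2.2 Change point localization algorithm

**Stage I** learns candidate directions for a jump from data on the flanks of each time point. **Stage II** tests along these directions with the data in the middle.

Fix $\alpha\in(0,1)$ and set
$$x=\log(T^3/\alpha),\qquad \omega(a,b)=a+x+\sqrt{b(a+x)}.$$
For $Y,Y'\in\mathbb R^{a\times b}$, let $\operatorname{Eig}(Y,Y')$ be the projector onto the eigenspaces of $\operatorname{sym}(YY'^\top)$ with eigenvalues above $C_0\omega(a,b)$. Here $C_0$ is the absolute constant of Lemma 8.

A *window* is a pair $(t,h)$ with $h\in\{1,2,4,\dots\}$ and $6h\le t\le T-6h$. For an interval $I$, let $\mathbf Y(I)=|I|^{-1/2}\sum_{u\in I}\mathbf A(u)$. For a window and $j\in[5]$, put
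$$\mathbf Y_j^-=\mathbf Y\big((t-(j+1)h,\,t-jh]\big),\qquad \mathbf Y_j^+=\mathbf Y\big((t+jh,\,t+(j+1)h]\big).$$
If $\Phi$ maps tensors to matrices, $\Phi[j]$ denotes the side-by-side concatenation $[\Phi(\mathbf Y_j^-),\Phi(\mathbf Y_j^+)]$.

**Definition 2 (Node projectors).** The *local* node projector of a window is $\operatorname{Eig}(\mathcal M_1[4],\mathcal M_1[5])$.

There is also a *pooled* node projector for each $\beta\in\{1,2,4,\dots\}$ with $\beta\le T/2$. Take the cells $(2(i-1)\beta,2i\beta]\subseteq(0,T]$ that avoid $(t-4h,t+4h]$, if there are any. Let $Y$ concatenate $\mathcal M_1(\mathbf Y(I))$ over their first halves $I$, and let $Y'$ do so over their second halves. The projector is $\operatorname{Eig}(Y,Y')$.

**Definition 3 (Candidate directions).** Write a nonzero node projector as $OO^\top$, with $O^\top O=I$. Let $\Phi(\mathbf Z)$ be the matrix whose $l$th row is the vectorized $O^\top\mathbf Z_{(l)}O$. Transpose it if necessary, so that it has size $a\times b$ with $a\le b$.

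Let $S=\operatorname{Eig}(\Phi[2],\Phi[3])$, and let $R$ project onto the row space of $S\Phi(\mathbf Y_2^+)$. With $\Phi^*$ the adjoint of $\Phi$, define
$$\mathcal Q_1\mathbf Z=\Phi^*\Phi(\mathbf Z),\qquad \mathcal Q_2\mathbf Z=\Phi^*\{S\Phi(\mathbf Z)\},\qquad \mathcal Q_3\mathbf Z=\Phi^*\{\Phi(\mathbf Z)R\}.$$
The set $\mathcal V_{t,h}$ consists of the nonzero tensors $\mathcal Q(\mathbf Y_1^+-\mathbf Y_1^-)$, scaled to unit Frobenius norm. Here $\mathcal Q$ runs over the identity and the three maps of every node projector.

Since $\Phi\Phi^*$ is the identity, the maps $\mathcal Q_1,\mathcal Q_2,\mathcal Q_3$ are projectors. Their ranks are $ab$, $b\operatorname{rank}S$ and $a\operatorname{rank}R$.

**Algorithm 1.**

- **Input:** $\{\mathbf A(t)\}_{t\in[T]}$ and $\alpha$.
- **Stage I.** Compute $\mathcal V_{t,h}$ for every window.
- **Stage II.** For every window, $\mathbf V\in\mathcal V_{t,h}$ and $r\in[h]$, compute
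$$U_{t,r}(\mathbf V)=\frac1{\sqrt{2r}}\sum_{u=1}^r\langle\mathbf V,\mathbf A(t+u)-\mathbf A(t+1-u)\rangle.$$
Flag $[t-r+1,t+r-1]$ if $|U_{t,r}(\mathbf V)|>\sqrt{2x}$. Go through the flagged intervals from shortest to longest, keeping each one that is disjoint from those already kept.
- **Output:** the kept intervals and their midpoints $\widetilde\eta_1<\dots<\widetilde\eta_{\widetilde K}$.

The running time is polynomial in $n$, $L$ and $T$.

Several ingredients are borrowed. Projection on an estimated jump appears in Wang and Samworth (2018) and Wang, Yu and Rinaldo (2021). The map $\operatorname{Eig}$ is a split-sample version of the debiased sum of squares of Lei and Lin (2023). The short side of a rectangular matrix is known to be easier to estimate (Cai and Zhang, 2018). Keeping the shortest significant intervals follows Baranowski, Chen and Fryzlewicz (2019), Pilliat, Carpentier and Verzelen (2023) and Fryzlewicz (2024).

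### 2.3 Theoretical guarantees

We first quantify how strongly the networks express the directions in which a jump occurs. Define
$$G_j=\mathcal M_1(\mathbf P_j)\mathcal M_1(\mathbf P_j)^\top,\qquad\Gamma_k=\Delta_k(G_k+G_{k+1}),\qquad\bar\Gamma=\sum_{j=1}^{K+1}(\eta_j-\eta_{j-1})G_j.$$
Let $\gamma_k$ be the largest $\lambda$ such that $\|F_\lambda(\Gamma_k)\mathcal M_1(\mathbf\Psi_k)\|_{\mathrm F}^2\ge3/4$. Define $\bar\gamma_k$ in the same way from $\bar\Gamma$. For the layer mode, put
$$\zeta_k=\min_{j\in\{k,k+1\}}\sigma_+(\mathcal M_3(\mathbf P_j)),\qquad\omega_*=\omega(d^2\wedge L,\,d^2\vee L).$$
Apart from terms involving $x$, the quantity $\omega(n,nL)$ is of order $n\sqrt L$, and $\omega_*$ is of order $d\sqrt L$.

**Definition 4 (Effective dimension).** Let $C_1$ be a large absolute constant. The $k$th change is *visible* if $\gamma_k\ge C_1\omega(n,nL)$, or if $\Delta\ge36$ and $\bar\gamma_k\ge C_1\omega(n,nLT/\Delta)$. Let $p_k$ be the smallest applicable value among the following.

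- (a) $n^2L$, in all cases.
- (b) $d^2L$, if the change is visible.
- (c) $m(d^2+L)$, if it is visible and $\kappa_k^2\Delta_k\ge C_1m\omega_*$.
- (d) $m(d^2+L)$, if $\sigma_+(\Gamma_k)\ge C_1\omega(n,nL)$ and $\zeta_k^2\Delta_k\ge C_1\omega_*$.

Cases (b) and (d) can hold for arbitrarily small jumps.

**Assumption 1 (Signal-to-noise ratio of the $k$th change).** We have $\Delta_k\ge6$ and, for a large absolute constant $C_{\mathrm{SNR}}$,
$$\kappa_k^2\Delta_k\ge C_{\mathrm{SNR}}\big(\sqrt{p_kx}+x\big).$$

**Theorem 1.** *Under Model 1, the output of Algorithm 1 has both of the following properties with probability at least $1-\alpha$.*

*(i) Every returned interval contains a change point.*

*(ii) For every $k$ satisfying Assumption 1, one returned interval contains $\eta_k$ and no other change point. Its endpoints are within*
$$\epsilon_k=C_\epsilon\,x\left(\frac1{\kappa_k^2}+\frac{p_k}{\kappa_k^4\Delta_k}\right)$$
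*of its midpoint, where $C_\epsilon$ is an absolute constant.*

*In particular, if Assumption 1 holds for all $k$, then*
$$\mathbb P\{\widetilde K=K\text{ and }|\widetilde\eta_k-\eta_k|\le\epsilon_k\text{ for all }k\in[K]\}\ge1-\alpha.$$

The returned intervals are thus simultaneous confidence intervals, for vanishing and non-vanishing jumps alike. Recovery is exact when $\epsilon_k<1$.

The rates are those of a $p_k$-dimensional mean change. For that problem, see Pilliat et al. (2023) for the threshold and Wang and Shao (2023) for an error term of the second kind. What is new is that $p_k$ need not involve $n$. The next two results show when this happens.

**Proposition 2.** *Under Model 1:*

*(i) $\gamma_k\ge\sigma_+(\Gamma_k)$ and $\bar\gamma_k\ge\sigma_+(\bar\Gamma)$;*

*(ii) $\gamma_k\ge\kappa_k^2\Delta_k/(8d)$;*

*(iii) $\sum_{k:\bar\gamma_k<\lambda}\kappa_k^2\Delta_k\le16d\lambda$ for every $\lambda>0$.*

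To illustrate (iii), suppose that $\Delta\ge36$, $x\le n$ and $T/\Delta=O(K)$. Then the sum of $\kappa_k^2\Delta_k$ over the changes that are not visible is $O(dn\sqrt{LK})$. Hence, if
$$\kappa^2\Delta\ge C\{d\sqrt{Lx}+x+\delta^{-1}dn\sqrt{L/K}\},$$
all but $\delta K$ changes satisfy Assumption 1 with $p_k\le d^2L$. This uses no condition on $X$ or on the weights.

**Corollary 3.** *Let $\alpha=1/T$ and $\Delta\ge6$.*

*(i) Suppose that $\sigma_d(X)^2\ge c_Xn$. Suppose also that $\sum_lW_{(l)}(t)^2\succeq w^2I$ and $\sigma_+(Q(t))\ge w$ for all $t$, where $w^2\ge C\sqrt L\log(T)/(c_X^2n\Delta)$. Then $p_k\le m(d^2+L)$, so Assumption 1 holds whenever*
$$\kappa_k^2\Delta_k\ge C\big\{\sqrt{m(d^2+L)\log T}+\log T\big\}.$$

*(ii) With no condition on singular values, $\kappa_k^2\Delta_k\ge C\log(T)\{dn\sqrt L+m(d^2+L)\}$ implies Assumption 1 and $\epsilon_k\le C\log(T)/\kappa_k^2$.*

*(iii) Under the hypotheses of Theorem 1 of Wang et al. (2026), and for all large $T$, Algorithm 1 run on one sequence satisfies the conclusion of that theorem.*

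For example, take a dense block model with a bounded number of layers and of balanced, well-separated blocks. Let the probabilities in one block move by $\delta$. Condition (1) asks for $\delta\gtrsim\log(T)/\sqrt{n\Delta}$, whereas part (i) asks for $\delta\gtrsim\sqrt{\log T}/(n\sqrt\Delta)$. The localization rate is $\log(T)/\kappa_k^2$ in both cases.

## 3 Minimax lower bounds

Fix $\kappa>0$ and an integer $\Delta$ with $T\ge3\Delta$. An *instance* is a distribution from Model 1 with $K=1$, $\kappa_1=\kappa$ and $\eta_1\in[\Delta,2\Delta]$.

A *background* is a tensor $\mathbf P_0$ as in Definition 1, with entries in $[1/4,3/4]$ and $\operatorname{rank}\mathcal M_1(\mathbf P_0)=d$. Let $s=\sigma_+(\mathcal M_1(\mathbf P_0))\wedge\sigma_+(\mathcal M_3(\mathbf P_0))$. Let $\mu\le1$ be the largest diagonal entry of the projector onto the column space of $X$. When a background is given, we assume that
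$$\kappa\le\min\{1/(4\mu),\,s/2\}.\tag{2}$$

**Theorem 4.** *Fix any background, and put $m=\operatorname{rank}\mathcal M_3(\mathbf P_0)$ and $p=m(d^2+L)$. Let $\mathcal P$ be the set of instances with the same $X$, with $\mathbf P(T)=\mathbf P_0$ and with layer rank at most $m$. For $\alpha\le1/8$,*
$$\inf_{\widehat\eta}\sup_{\mathcal P}\mathbb P\{|\widehat\eta-\eta_1|\ge r/2\}\ge\alpha,\quad\text{where } r=\Delta\wedge\left\lfloor\frac{\log(1/\alpha)}{612}\left(\frac1{\kappa^2}+\frac p{\kappa^4\Delta}\right)\right\rfloor.$$

Every member of $\mathcal P$ has $\sigma_+(\Gamma_1)\ge\Delta s^2$ and, by Weyl's inequality, $\zeta_1\ge s/2$. All of them therefore fall under case (d) when $\Delta s^2$ is large enough.

Moreover, $r=\Delta$ when $\kappa^2\Delta\le c\{\sqrt{p\log(1/\alpha)}+\log(1/\alpha)\}$. For $\alpha\le T^{-c}$, both Assumption 1 and $\epsilon_k$ are thus optimal in case (d), up to constants. This is so even among estimators that know $X$ and $\mathbf P_0$.

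We next show that neither condition in case (d) can be dropped.

**Theorem 5.** *In each setting below, there is a family of instances on which every estimator has worst-case probability at least $1/8$ of erring by $\Delta/2$ or more.*

*(i) Suppose that $n\ge2$ and $\kappa^2\Delta\le(n+\sqrt{nL})/32$. The family has $d=2$, $m\le2$ and $\gamma_1\ge\kappa^2\Delta/16$.*

*(ii) Suppose that $d,L\ge2$, that the background has identical layers, and that $\kappa^2\Delta\le d\sqrt L/40$. The family has $m=2$, $\sigma_+(\Gamma_1)\ge\Delta s^2$ and $\zeta_1=\kappa$.*

When $x=o(d^2\wedge L)$, part (ii) shows that the order $d\sqrt L$ required of $\zeta_k^2\Delta_k$ is sharp. When $x=o(n)$ and $L$ is bounded, part (i) shows the same for the order required of $\gamma_k$. For growing $L$ and bounded $d$, an exhaustive search matches part (i).

**Proposition 6.** *Let $d$ be known. Add to the node projectors of each window a maximizer of*
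$$\sum_{\pm}\sum_{l}\big\langle\Pi(\mathbf Y_4^\pm)_{(l)}\Pi,(\mathbf Y_5^\pm)_{(l)}\big\rangle$$
*over projectors $\Pi$ of rank at most $d$. Then Theorem 1 remains true when changes with $\gamma_k\ge Cd^3\omega(n,L)$ are also counted as visible.*

Combine this with Proposition 2(ii) and Theorem 5(i). For bounded $d\ge2$ and $x\le n$, the worst-case threshold for $\kappa^2\Delta$ in Model 1 is of order $n+\sqrt{nL}$.

## 4 Conclusion

The number of nodes affects localization in D-MRDPGs only through the cost of learning the latent subspace. Once the observed networks cover that cost and its layer analogue, the optimal rates depend on the dimension $m(d^2+L)$ alone.

Some questions remain. For growing $L$, we do not know whether the node strength $n\sqrt L$ can be lowered in polynomial time. Related computational limits are studied by Lei, Zhang and Zhu (2024) and Agterberg (2026). At a fixed confidence level, our upper and lower bounds differ by a factor $\log T$. The bounds do not exploit the smaller variance of sparse networks. Finally, the constants have not been optimized, and we report no experiments.

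## Appendix

Appendix A proves Theorem 1. Appendix B proves Proposition 2, Corollary 3 and Proposition 6. Appendix C proves the lower bounds.

Call a random array $E$ *standard* if $\mathbb Ee^{\langle B,E\rangle}\le e^{\|B\|_{\mathrm F}^2/2}$ for every fixed $B$. By Hoeffding's lemma, applied to the entries with $i\le j$, each $\mathbf A(t)-\mathbf P(t)$ is standard.

Concatenations of independent standard arrays are standard. So are images of standard arrays under linear contractions. In particular, the centered version of each $\mathbf Y(I)$ is standard.

## A Proof of Theorem 1

### A.1 Proof of Theorem 1

We may assume that $T\ge12$, since otherwise there are no windows and no $k$ has $\Delta_k\ge6$. The constants are fixed in the order $C_0$, $C_1$, and then $C_{\mathrm{SNR}}$ and $C_\epsilon$.

**Step 1. No false intervals.** The set $\mathcal V_{t,h}$ does not depend on the data in $(t-h,t+h]$. Given this set, $U_{t,r}(\mathbf V)$ differs from its conditional mean by more than $\sqrt{2x}$ with probability at most $2e^{-x}$.

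There are at most $T^2/6$ triples $(t,h,r)$. Also $|\mathcal V_{t,h}|\le3\log_2T+7\le2T$, even with the extra projector of Proposition 6. Let $\mathcal A$ be the event that no such deviation occurs. Then $\mathbb P(\mathcal A^c)\le2\alpha/3$.

If $[t-r+1,t+r-1]$ has no change point, the conditional mean is zero. Hence, on $\mathcal A$, every flagged interval contains a change point. This proves (i).

Now fix $k$ satisfying Assumption 1. Take the window with $t=\eta_k$ and $h\in(\Delta_k/12,\Delta_k/6]$. Write
$$\mathbf D=\mathbf P_{k+1}-\mathbf P_k,\qquad\mathcal E=\kappa_k^2\Delta_k,\qquad\varphi_k=\frac{\mathcal E^2}{\mathcal E+p_k}.$$
Assumption 1 gives $\varphi_k\ge C_{\mathrm{SNR}}x/2$. Steps 2–4 discard events of total probability at most $6e^{-x}$. Summed over $k$, this is at most $\alpha/3$.

**Step 2. The node projector.** Suppose that the change is visible. We show that, outside an event of probability $e^{-x}$, some node projector $\Pi$ and its map $\Phi$ satisfy
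$$\operatorname{rank}\Pi\le d,\qquad\|\Phi(\mathbf D)\|_{\mathrm F}\ge\kappa_k/2.\tag{3}$$

If $\gamma_k\ge C_1\omega(n,nL)$, use the local projector. Both of its arguments have mean $M$ with $MM^\top=(h/\Delta_k)\Gamma_k$. So Lemma 8 applies with $\Gamma=\Gamma_k$ and $\tau\le2C_0\omega(n,nL)$. Put $\gamma=\gamma_k$.

Otherwise, use the pooled projector with $\beta\in(\Delta/72,\Delta/36]$. Let $M,M'$ be the means of its arguments. By convexity, $MM^\top+M'M'^\top\preceq\bar\Gamma$. To bound $\operatorname{sym}(MM'^\top)$ from below, write $\delta_j=\eta_j-\eta_{j-1}$ and consider the two kinds of cells.

- The part of the $j$th segment outside $(t-4h,t+4h]$ is an interval of length at least $\delta_j/3$. It contains at least $\delta_j/(6\beta)-2$ cells, and each contributes $\beta G_j$.
- Any cell not inside a segment straddles exactly one change point, say $\eta_i$. It contributes $\beta\operatorname{sym}(BB'^\top)$, where $B,B'$ are convex combinations of $\mathcal M_1(\mathbf P_i)$ and $\mathcal M_1(\mathbf P_{i+1})$. We have
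$$\operatorname{sym}(BB'^\top)\succeq-\tfrac14(B-B')(B-B')^\top\succeq-\tfrac12(G_i+G_{i+1}).$$

Summing over cells gives
$$\operatorname{sym}(MM'^\top)\succeq\sum_j(\delta_j/6-3\beta)G_j\succeq\bar\Gamma/12.$$
There are at most $36T/\Delta$ cells. So Lemma 8 applies with $\Gamma=\bar\Gamma$ and $\tau\le6C_0\omega(n,nLT/\Delta)$. Put $\gamma=\bar\gamma_k$.

In both cases $\operatorname{rank}\Pi\le\operatorname{rank}\Gamma\le d$. Since $\gamma F_\gamma(\Gamma)\preceq\Gamma$, for large $C_1$ we have
$$\|\Pi^\perp F_\gamma(\Gamma)\|^2\le48\tau/\gamma\le1/100.\tag{4}$$
The definition of $\gamma$ then gives $\|\Pi^\perp\mathcal M_1(\mathbf\Psi_k)\|_{\mathrm F}\le1/2+1/10$. As the layers are symmetric,
$$\|\Phi(\mathbf\Psi_k)\|_{\mathrm F}^2\ge1-2\|\Pi^\perp\mathcal M_1(\mathbf\Psi_k)\|_{\mathrm F}^2\ge0.28.$$
This proves (3).

**Step 3. The layer projectors.** For a projector $\mathcal Q$, define
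$$e(\mathcal Q)=\Delta_k\|\mathcal Q\mathbf D\|_{\mathrm F}^2,\qquad\varphi(\mathcal Q)=\frac{e(\mathcal Q)^2}{e(\mathcal Q)+\operatorname{rank}\mathcal Q}.$$
We find a map in Definition 3, chosen without using the data in $(t-2h,t+2h]$, such that
$$\varphi(\mathcal Q)\ge c\varphi_k.\tag{5}$$
Consider the case of Definition 4 that attains $p_k$. In case (a), take the identity. In case (b), take $\mathcal Q_1$ and use (3).

In cases (c) and (d) the change is visible; in case (d) this follows from Proposition 2(i). Condition on the data outside $(t-4h,t+4h]$, which determine $\Phi$. Put $M_j=\Phi(\mathbf P_j)$ and $Z=M_{k+1}-M_k$, so that $\operatorname{rank}M_j\le m$.

Apply Lemma 8 with $\Gamma=\Delta_k(M_kM_k^\top+M_{k+1}M_{k+1}^\top)$ and $\tau\le2C_0\omega_*$. Outside an event of probability $e^{-x}$,
$$\operatorname{rank}S\le2m,\qquad\|S^\perp M_j\|^2\le96C_0\omega_*/\Delta_k\quad(j=k,k+1).\tag{6}$$
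Write $a_*=d^2\wedge L$ and $b_*=d^2\vee L$. Then $\operatorname{rank}\mathcal Q_2\le2mb_*$ and $\operatorname{rank}\mathcal Q_3\le2ma_*$.

**Step 3.1. Case (c).** By (6),
$$\|S^\perp Z\|_{\mathrm F}^2\le2m\|S^\perp Z\|^2\le768C_0m\omega_*/\Delta_k\le\kappa_k^2/100.$$
Together with (3), this gives $\|SZ\|_{\mathrm F}\ge0.4\kappa_k$. Hence $\mathcal Q_2$ satisfies (5).

**Step 3.2. Case (d).** By Step 3.1, we may assume that $\mathcal E<C_1m\omega_*$.

Here $\Pi$ is the local projector, and (4) also holds with $\gamma=\sigma_+(\Gamma_k)$. Thus $\|O^\top v\|^2\ge0.99\|v\|^2$ for $v$ in the range of $\Gamma_k$. It follows that $\|O^\top BO\|_{\mathrm F}\ge0.99\|B\|_{\mathrm F}$ for every linear combination $B$ of the layers of $\mathbf P_j$, $j=k,k+1$. Therefore $\sigma_+(M_j)\ge0.99\zeta_k$.

Let $H_j$ project onto the column space of $M_j$. By (6) and the condition $\zeta_k^2\Delta_k\ge C_1\omega_*$,
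$$\|S^\perp H_j\|\le1/10\quad(j=k,k+1).\tag{7}$$

Suppose first that $\|H_kZ\|_{\mathrm F}\ge\|Z\|_{\mathrm F}/2$. Then
$$\|SZ\|_{\mathrm F}\ge\|H_kZ\|_{\mathrm F}-\|H_kS^\perp Z\|_{\mathrm F}\ge0.4\|Z\|_{\mathrm F},$$
and $\mathcal Q_2$ satisfies (5).

Suppose instead that this fails. Then $Z'=H_k^\perp Z=H_k^\perp M_{k+1}$ has $\|Z'\|_{\mathrm F}\ge\kappa_k/4$. Its rows lie in the row space $\mathcal R$ of $M_{k+1}$. We show that $R$ retains part of every vector in $\mathcal R$.

Write $\Phi(\mathbf Y_2^+)=\sqrt hM_{k+1}+E$, and note that $\dim\mathcal R\le a$. By Lemma 7(i), outside an event of probability $2e^{-x}$,
$$\sup_{w\in\mathcal R,\ \|w\|=1}\|Ew\|^2\le C(a_*+x)\le C\omega_*,\qquad\|E\|^2\le C(b_*+x).$$
By (7), the matrix $SM_{k+1}$ has row space $\mathcal R$, and $\sigma_+(SM_{k+1})\ge\zeta_k/2$. So for each unit vector $w\in\mathcal R$, there is a vector $u$ in the range of $S$ with
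$$\sqrt hM_{k+1}^\top u=w,\qquad\|u\|^2\le\frac4{h\zeta_k^2}\le\frac{48}{C_1\omega_*}.$$
The vector $y=w+E^\top u=\Phi(\mathbf Y_2^+)^\top Su$ lies in the range of $R$.

Put $\theta=\omega_*/(b_*+x)$, which is at most $2$. For large $C_1$, the last two displays give $\langle w,y\rangle\ge1/2$ and $\|y\|^2\le C/\theta$. Hence
$$\|Rw\|^2\ge\langle w,y\rangle^2/\|y\|^2\ge c\theta.$$
Applying this to the rows of $Z'$ yields $\|ZR\|_{\mathrm F}^2\ge\|Z'R\|_{\mathrm F}^2\ge c\theta\kappa_k^2$. Consequently,
$$\varphi(\mathcal Q_3)\ge\frac{c\,\mathcal E^2}{\mathcal E/\theta+ma_*/\theta^2}.$$

If $x>b_*$, then $\theta\ge1/2$ and (5) follows. If $x\le b_*$, then $\mathcal E/\theta\le2C_1mb_*$. Moreover, $\omega_*^2\ge(a_*+x)(b_*+x)$ gives $ma_*/\theta^2\le2mb_*$. So (5) holds in this case too.

**Step 4. A short interval is flagged.** Condition on the data outside $(t-2h,t+2h]$, and take $\mathcal Q$ from (5), of rank $q$. Then
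$$\widetilde{\mathbf V}=\mathcal Q(\mathbf Y_1^+-\mathbf Y_1^-)/\sqrt2=\mathbf M+\mathcal Q\mathbf E,\qquad\mathbf M=\sqrt{h/2}\,\mathcal Q\mathbf D,$$
where $\mathbf E$ is standard. For large $C_{\mathrm{SNR}}$,
$$\|\mathbf M\|_{\mathrm F}^2\ge e(\mathcal Q)/24\ge\varphi(\mathcal Q)/24\ge8x.$$
Outside an event of probability $2e^{-x}$, we have $\langle\mathbf M,\mathbf E\rangle\ge-\sqrt{2x}\|\mathbf M\|_{\mathrm F}$ and, by Lemma 7(iii), $\|\mathcal Q\mathbf E\|_{\mathrm F}^2\le2q+4x$. Then
$$\langle\widetilde{\mathbf V},\mathbf M\rangle\ge\|\mathbf M\|_{\mathrm F}^2/2,\qquad\|\widetilde{\mathbf V}\|_{\mathrm F}^2\le3\|\mathbf M\|_{\mathrm F}^2+4q.$$
The candidate $\mathbf V=\widetilde{\mathbf V}/\|\widetilde{\mathbf V}\|_{\mathrm F}$ lies in the range of $\mathcal Q$. For an absolute constant $c_1>0$, it therefore satisfies
$$\Delta_k\langle\mathbf V,\mathbf D\rangle^2\ge\langle\mathbf V,\mathbf M\rangle^2\ge c_1\varphi_k.$$

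Let $r=\lfloor16x\Delta_k/(c_1\varphi_k)\rfloor+1$. For large $C_{\mathrm{SNR}}$, the number inside the floor is at most $\Delta_k/12<h$, so $r\le h$. With $C_\epsilon=16/c_1$, we also have $r-1\le\epsilon_k$. On $\mathcal A$,
$$|U_{t,r}(\mathbf V)|\ge\sqrt{r/2}\,|\langle\mathbf V,\mathbf D\rangle|-\sqrt{2x}>\sqrt{2x}.$$
Thus $[\eta_k-r+1,\eta_k+r-1]$ is flagged.

**Step 5. Selection.** This interval is either kept or meets a kept interval that is no longer than itself. In both cases, some kept interval of half-length at most $r-1$ lies within distance $3(r-1)<\Delta_k$ of $\eta_k$. By Step 1 it contains a change point, and $\eta_k$ is the only possibility. This proves (ii).

The kept intervals are disjoint and each contains a change point, so $\widetilde K\le K$. The final assertion follows. ∎

### A.2 Additional results

**Lemma 7.** *Let $E,E'$ be independent standard arrays.*

*(i) If $E$ is $a\times b$, then $\|E\|^2\le C(a+b+y)$ with probability at least $1-e^{-y}$, for any $y>0$.*

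*(ii) If both are $a\times b$, then $\|EE'^\top\|\le C\omega(a,b)$ with probability at least $1-e^{-x}/3$. If both are $a\times a\times b$, the same bound holds for the supremum of $|\sum_l(u_1^\top E_{(l)}u_2)(u_3^\top E'_{(l)}u_4)|$ over unit vectors.*

*(iii) For a fixed projector $\mathcal Q$ of rank $q$, we have $\|\mathcal QE\|_{\mathrm F}^2\le2q+4x$ with probability at least $1-e^{-x}$.*

*Proof.* Let $\xi,\xi'\in\mathbb R^b$ be independent and standard, and let $g\sim N(0,I_b)$ be independent of them. For $0\le\lambda<1$,
$$\mathbb Ee^{\pm\lambda\langle\xi,\xi'\rangle}\le\mathbb Ee^{\lambda^2\|\xi\|^2/2}=\mathbb Ee^{\lambda\langle g,\xi\rangle}\le\mathbb Ee^{\lambda^2\|g\|^2/2}=(1-\lambda^2)^{-b/2}.\tag{8}$$
Taking $b=q$ and $\lambda^2=1/2$ gives (iii) by Markov's inequality.

For $\lambda^2\le1/2$, the right side of (8) is at most $e^{b\lambda^2}$. Chernoff's bound gives $|\langle\xi,\xi'\rangle|\le C(\sqrt{by}+y)$ with probability at least $1-2e^{-y}$. At fixed unit vectors, each form in (ii) is such an inner product. The form $u^\top Ev$ in (i) is a standard scalar.

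The unit sphere of $\mathbb R^a$ has a $1/8$-net of size at most $17^a$. A multilinear form in at most four arguments has supremum at most twice its maximum over such nets. A union bound proves (i) and (ii). ∎

**Lemma 8.** *There is an absolute constant $C_0$ with the following property. Let $Y=M+E$ and $Y'=M'+E'$ be $a\times b$, with $M,M'$ fixed and $E,E'$ independent and standard. Suppose that*
$$\operatorname{sym}(MM'^\top)\succeq\Gamma/12,\qquad MM^\top+M'M'^\top\preceq\Gamma.$$
*Put $\tau=C_0\omega(a,b)$ and $\Pi=\operatorname{Eig}(Y,Y')$. With probability at least $1-e^{-x}$,*
$$\operatorname{rank}\Pi\le\operatorname{rank}\Gamma,\qquad\|\Pi^\perp\Gamma\Pi^\perp\|\le48\tau.$$

*Proof.* Let the columns of $B$ and $B'$ be orthonormal bases of the row spaces of $M$ and $M'$. Each has at most $a$ columns. By Lemma 7, for large $C_0$ and with probability at least $1-e^{-x}$,
$$6\|E'B\|^2+6\|EB'\|^2+\|EE'^\top\|\le\tau.$$
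For a unit vector $v$,
$$|v^\top ME'^\top v|\le\|M^\top v\|\,\|E'B\|\le\|M^\top v\|^2/24+6\|E'B\|^2.$$
The term $v^\top EM'^\top v$ is bounded in the same way. Hence
$$|v^\top(YY'^\top-MM'^\top)v|\le v^\top\Gamma v/24+\tau.$$
If $v\in\ker\Gamma$, then $M^\top v=0$, and so $v^\top YY'^\top v\le\tau$. Thus the range of $\Pi$ meets $\ker\Gamma$ only at zero, which gives the rank bound.

If $\Pi v=0$, then $\tau\ge v^\top YY'^\top v\ge v^\top\Gamma v/24-\tau$. This gives the second bound. ∎

## B Proofs of Proposition 2, Corollary 3 and Proposition 6

*Proof of Proposition 2.* Let $B_k=\mathcal M_1(\mathbf P_{k+1}-\mathbf P_k)$. Then
$$\Delta_kB_kB_k^\top\preceq2\Gamma_k\preceq2\bar\Gamma,\qquad\sum_k\Delta_kB_kB_k^\top\preceq4\bar\Gamma.$$
The columns of $B_k$ therefore lie in the ranges of $\Gamma_k$ and $\bar\Gamma$, which proves (i). Both matrices have rank at most $d$.

For (ii), take $\lambda>\gamma_k$ and $F=F_\lambda(\Gamma_k)$. Then
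$$\kappa_k^2\Delta_k/4\le\Delta_k\|F^\perp B_k\|_{\mathrm F}^2\le2\operatorname{tr}(F^\perp\Gamma_k)\le2d\lambda.$$
Let $\lambda$ decrease to $\gamma_k$.

For (iii), take $F=F_\lambda(\bar\Gamma)$. The first inequality of the last display holds for each $k$ with $\bar\gamma_k<\lambda$. The sum of its right sides is at most $4\operatorname{tr}(F^\perp\bar\Gamma)\le4d\lambda$. ∎

*Proof of Corollary 3.* Here $x=4\log T$. Both $\omega(n,nL)$ and $\omega_*$ are at most $4xn\sqrt L$, and $\omega_*\le4x(d^2+L)$.

(i) We have
$$G_j=X\sum_lW_{(l)}(\eta_j)X^\top XW_{(l)}(\eta_j)X^\top\succeq c_Xnw^2XX^\top.$$
We also have $\mathcal M_3(\mathbf P_j)=Q(\eta_j)(X\otimes X)^\top$. Thus $\sigma_+(\Gamma_k)$ and $\zeta_k^2\Delta_k$ are both at least $c_X^2n^2w^2\Delta$, and case (d) applies.

(ii) By Proposition 2(ii), the change is visible. Case (c) then applies. Assumption 1 and $p_k\le\kappa_k^2\Delta_k$ follow directly.

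(iii) Condition (1) implies Assumption 1 even with $p_k=n^2L$. It also implies $\kappa_k^2\Delta_k\ge L\log^2T$.

Assumption 1(i)–(ii) of Wang et al. (2026) includes two further requirements, for a constant $C_{\mathrm{gap}}>0$. One is $\sigma_d(X)\ge C_{\mathrm{gap}}\sqrt n$. The other is that every CUSUM transform of $Q(\cdot)$ has its nonzero singular values at least $C_{\mathrm{gap}}$.

Take the transform on $(\eta_k-1,\eta_{k+1}]$ at the split $\eta_{k+1}-1$. With $\delta=\eta_{k+1}-\eta_k$, it equals
$$\{Q(\eta_k)-Q(\eta_{k+1})\}/\sqrt{\delta(\delta+1)}.$$
Those hypotheses therefore force $\kappa_k\ge C_{\mathrm{gap}}^3n\Delta$. For large $T$,
$$C_\epsilon x\frac{n^2L}{\kappa_k^4\Delta_k}\le\frac{4C_\epsilon}{C_{\mathrm{gap}}^6\Delta^2\log T}\le\frac12.$$
The error $|\widetilde\eta_k-\eta_k|$ is an integer bounded by $C_\epsilon x/\kappa_k^2+1/2$. It is therefore at most $2C_\epsilon x/\kappa_k^2$. ∎

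*Proof of Proposition 6.* Only Step 2 of Appendix A.1 changes. It suffices to prove that the maximizer $\Pi$ satisfies
$$\|\Pi^\perp\Gamma_k\Pi^\perp\|\le Cd^3\omega(n,L)\tag{9}$$
with probability at least $1-e^{-x}$, because (4) and (3) then follow as before.

Stack $\mathbf Y_4^-,\mathbf Y_4^+$ along the layer mode, and do the same for $\mathbf Y_5^-,\mathbf Y_5^+$. The two stacks have a common mean $\mathbf M$ and independent standard noises $\mathbf E,\mathbf E'$. Put $\mathbf B_{(l)}=\mathbf M_{(l)}-\Pi\mathbf M_{(l)}\Pi$. Comparing the objective at $\Pi$ with its value at the projector onto the column space of $X$ gives
$$\|\mathbf B\|_{\mathrm F}^2\le|\langle\mathbf B,\mathbf E+\mathbf E'\rangle|+2\sup_{\operatorname{rank}\Pi'\le d}\Big|\sum_l\langle\Pi'\mathbf E_{(l)}\Pi',\mathbf E'_{(l)}\rangle\Big|.$$
Expand $\Pi'$ in an orthonormal basis of its range. By Lemma 7(ii), the last term is at most $Cd^2\omega(n,L)$.

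The column space of $\mathcal M_3(\mathbf M)$ is deterministic and has dimension at most $d^2$. It contains the column space of $\mathcal M_3(\mathbf B)$. Fix an orthonormal basis $\{w_i\}$ of it.

Each matrix $\sum_lw_{il}\mathbf B_{(l)}$ has rank at most $2d$. By Lemma 7(i) and $d\le n$, all the matrices $\sum_lw_{il}(\mathbf E+\mathbf E')_{(l)}$ have operator norm at most $C\sqrt{n+x}$, outside an event of probability $e^{-x}/2$. By the Cauchy–Schwarz inequality,
$$|\langle\mathbf B,\mathbf E+\mathbf E'\rangle|\le Cd^{3/2}\sqrt{n+x}\,\|\mathbf B\|_{\mathrm F}.$$
Hence $\|\mathbf B\|_{\mathrm F}^2\le Cd^3\omega(n,L)$. Finally, $\Pi^\perp\mathcal M_1(\mathbf M)=\Pi^\perp\mathcal M_1(\mathbf B)$ gives $\operatorname{tr}(\Pi^\perp\Gamma_k)\le12\|\mathbf B\|_{\mathrm F}^2$. This proves (9). ∎

## C Proofs of Theorems 4 and 5

For a probability tensor $\mathbf P_0$ with entries in $(0,1)$, define
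$$\langle\mathbf D,\mathbf D'\rangle_0=\sum_l\sum_{i\le j}\frac{\mathbf D_{i,j,l}\mathbf D'_{i,j,l}}{(\mathbf P_0)_{i,j,l}\{1-(\mathbf P_0)_{i,j,l}\}}.$$
The next lemma combines the second moment method with the classical monotonicity of conditional entropy.

**Lemma 9.** *Let $\mathbf D,\mathbf D'$ be independent draws from a finitely supported prior, and put $\Lambda=\log\mathbb E\exp(2\Delta\langle\mathbf D,\mathbf D'\rangle_0)$. Consider the instances with mean $\mathbf P_0+\mathbf D$ up to time $\eta_1$ and mean $\mathbf P_0$ afterwards, for $\mathbf D$ in the support. For every $r\in[\Delta]$ and every estimator,*
$$\sup\mathbb P\{|\widehat\eta-\eta_1|\ge r/2\}\ge\tfrac14e^{-r\Lambda/\Delta}.$$

*Proof.* Draw $\mathbf D$, and then draw $j$ independent networks with mean $\mathbf P_0+\mathbf D$. Let $f(j)$ be the Kullback–Leibler divergence of their joint law from that of $j$ independent networks with mean $\mathbf P_0$.

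The increment $f(j)-f(j-1)$ equals a constant minus the conditional entropy of the $j$th network given its predecessors. By exchangeability, this entropy is nonincreasing in $j$. Hence $f$ is convex.

Let $\mathbb H_j$ be the mixture law of the whole sample when $\eta_1=j$. The chain rule and convexity give
$$\mathrm{KL}(\mathbb H_{\Delta+r}\|\mathbb H_\Delta)=f(\Delta+r)-f(\Delta)\le(r/\Delta)f(2\Delta).$$
For a Bernoulli variable with mean $\pi$, the likelihood ratios of the means $\pi+z$ and $\pi+z'$ have inner product
$$1+\frac{zz'}{\pi(1-\pi)}\le\exp\Big\{\frac{zz'}{\pi(1-\pi)}\Big\}.$$
Since $\mathrm{KL}\le\log(1+\chi^2)$, this yields $f(2\Delta)\le\Lambda$.

The events $\{|\widehat\eta-\Delta|<r/2\}$ and $\{|\widehat\eta-\Delta-r|<r/2\}$ are disjoint. The two error probabilities of any test sum to at least $e^{-\mathrm{KL}}/2$ (Tsybakov, 2009, Lemma 2.6). The claim follows. ∎

We also need a bound for sign priors. Suppose that the entries of $\mathbf P_0$ lie in $[1/4,3/4]$. Let $\mathbf H=q^{-1/2}\sum_{i\le q}\varepsilon_i\mathbf H_i$, with orthonormal $\mathbf H_i$ and independent uniform signs, and let $\mathbf H'$ be an independent copy.

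Then $\langle\mathbf H,\mathbf H'\rangle_0=\varepsilon^\top\Omega\varepsilon'/q$ for a matrix $\Omega$ with $\|\Omega\|\le16/3$. Conditioning on $\varepsilon$ gives
$$\langle\mathbf H,\mathbf H'\rangle_0\le\frac{16}3,\qquad\mathbb Ee^{\lambda\langle\mathbf H,\mathbf H'\rangle_0}\le\exp\Big\{\frac{(16/3)^2\lambda^2}{2q}\Big\}\quad(\lambda\in\mathbb R).\tag{10}$$
Below, $\mathcal E=\kappa^2\Delta$.

*Proof of Theorem 4.* Consider two linear spaces of tensors $\mathbf D$ with layers $XW_{(l)}X^\top$, where the $W_{(l)}$ are symmetric.

- In the first, the column space of $\mathcal M_3(\mathbf D)$ lies in that of $\mathcal M_3(\mathbf P_0)$. Its dimension is $md(d+1)/2$.
- In the second, the row space of $\mathcal M_3(\mathbf D)$ lies in that of $\mathcal M_3(\mathbf P_0)$. Its dimension is $mL$.

The larger space has dimension $q\ge p/3$. Take $\mathbf D=\kappa\mathbf H$, where $\mathbf H$ follows the sign prior on that space.

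The tensor $\mathbf P_0+\mathbf D$ has layer rank at most $m$. By (2), every entry of $\mathbf D$ has absolute value at most $\mu\kappa\le1/4$. So the instances in Lemma 9 belong to $\mathcal P$. By (10),
$$\Lambda\le\min\Big\{\frac{32}3\mathcal E,\ \frac{512}9\frac{\mathcal E^2}q\Big\}\le\frac{68\mathcal E^2}{\mathcal E+q}\le\frac{204\mathcal E^2}{\mathcal E+p}.$$
For the stated $r$ and $\alpha\le1/8$, this gives $r\Lambda/\Delta\le\frac13\log(1/\alpha)\le\log\{1/(4\alpha)\}$. Lemma 9 completes the proof, the case $r=0$ being trivial. ∎

*Proof of Theorem 5.* By Lemma 9 with $r=\Delta$, it suffices to find priors with $e^\Lambda\le2$.

(i) Let every entry of $\mathbf P_0$ equal $1/2$. Take
$$\mathbf D_{(l)}=\frac{\kappa}{n\sqrt L}\,v_l\,uu^\top,$$
with $u\in\{\pm1\}^n$ and $v\in\{\pm1\}^L$ independent and uniform. The entries of $\mathbf D$ are at most $1/4$ in absolute value. The instances have $X=[\mathbf 1,u]$ and $m\le2$. Proposition 2(ii) gives the bound on $\gamma_1$.

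Put $\xi=\langle u,u'\rangle^2+n$, so that $\xi\le2n^2$. Then
$$2\Delta\langle\mathbf D,\mathbf D'\rangle_0=\frac{4\mathcal E\,\xi\,\langle v,v'\rangle}{n^2L}.$$
If $\mathcal E\le n/16$, this is at most $\xi/(4n)$. Otherwise $\mathcal E\le\sqrt{nL}/16$. Averaging the exponential over $v,v'$ then gives at most
$$\exp\{8\mathcal E^2\xi^2/(n^4L)\}\le\exp\{\xi/(4n)\}.$$
In both cases, (8) gives $e^\Lambda\le\mathbb Ee^{\xi/(4n)}\le e^{1/4}\sqrt2<2$.

(ii) The symmetric matrices $XWX^\top$ that are orthogonal to the common layer of $\mathbf P_0$ form a space of dimension $q=d(d+1)/2-1\ge d^2/2$. Let $H$ follow the sign prior on this space.

Put $L'=\lfloor L/2\rfloor\ge L/3$. Let $v=(\varepsilon,-\varepsilon)/\sqrt{2L'}$, with $\varepsilon\in\{\pm1\}^{L'}$ uniform and independent of $H$. Append a zero to $v$ if $L$ is odd. Take $\mathbf D_{(l)}=\kappa v_lH$.

By (2), these are valid instances. They share the latent positions of $\mathbf P_0$, so $\sigma_+(\Gamma_1)\ge\Delta s^2$. By the two orthogonality relations, $\mathcal M_3(\mathbf P_0+\mathbf D)$ has nonzero singular values $\|\mathbf P_0\|_{\mathrm F}$ and $\kappa$. Hence $m=2$ and $\zeta_1=\kappa$.

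Since the layers of $\mathbf P_0$ coincide, $\langle\mathbf D,\mathbf D'\rangle_0=\kappa^2\langle v,v'\rangle\langle H,H'\rangle_0$, where the last product is taken within one layer. The variables $\sqrt{L'}\langle v,v'\rangle$ and $(3/16)\sqrt q\,\langle H,H'\rangle_0$ are independent and standard, the second by (10).

Apply (8) with $b=1$ and
$$\lambda^2=\frac{(32/3)^2\mathcal E^2}{qL'}\le\frac{683\,\mathcal E^2}{d^2L}\le\frac12.$$
This gives $e^\Lambda\le\sqrt2$. ∎
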